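\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Be}{Beta}

\title{Depth Separation at Every Depth for Networks of Bounded Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

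\begin{document}
\maketitle

\begin{abstract}
Let $F(\x,\x')=f(\inner{\x,\x'})$, where $\x,\x'$ are uniform on $\sphere^{d-1}$. Daniely showed that if $f$ is far from all polynomials of degree below $n$, then $F$ is hard for depth two networks with bounded weights. We prove a lower bound at every depth, with arbitrary weights. For bounded $f$, a ReLU network of depth $\ell+2$ in which every hidden neuron reads at most $k$ other neurons needs $(n/k^{2\ell})^{\Omega(d)}$ neurons, once $n/k^{2\ell}$ exceeds a fixed power of $d$ (here $\ell$ is fixed and $n$ is polynomial in $d$). For $f(t)=\sin(nt)$ this is tight up to the constant in the exponent. It follows that, at fan-in $d^7$, each additional layer can reduce the size from $2^{\Omega(d\log d)}$ to polynomial. The targets in this hierarchy are bounded and polynomially Lipschitz, and the distribution is uniform. At depth two we show that the required width is the dimension of the space of degree $n$ spherical harmonics, up to a factor polynomial in $n$ and $d$.
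\end{abstract}

\section{Introduction and main result}
A depth separation exhibits a function that is cheap at one depth and expensive at a smaller one. Telgarsky~\cite{Tel} separated depths that are far apart, and Martens et al.~\cite{MCPZ} and Eldan and Shamir~\cite{ES} separated depth $3$ from depth $2$. Daniely~\cite{Dan} obtained the latter separation for a whole family of functions $f(\inner{\x,\x'})$, under the uniform distribution on $\sphere^{d-1}\times\sphere^{d-1}$ and an exponential bound on the weights. We ask how many neurons these functions need when the weights are arbitrary and the network has more than one hidden layer.

Most later work concerns lower bounds for depth $2$. These now cover product distributions~\cite{VJOB} and, with bounded weights, $O(1)$-Lipschitz targets~\cite{SRV} and Gaussian inputs~\cite{BGO}. Zhu and Ren~\cite{ZR} proved $2^{\Omega(d)}$ bounds with arbitrary weights on a cube, and they report notes that do without weight bounds for the ball and the Gaussian measure. Beyond depth $2$, Safran~\cite{Saf} separated all adjacent depths. His distribution is built from the construction and, when it is scaled to the unit ball, his targets have exponential Lipschitz constants. Vardi and Shamir~\cite{VS} showed that a hierarchy for general networks with polynomial parameters would imply new threshold circuit lower bounds.

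We extend Daniely's theorem to every depth and drop its assumption on the weights. The distribution, the family of functions and the measure of hardness stay the same. At depth $2$ we replace his bound by essentially its square, which is optimal up to polynomial factors. At larger depths we restrict the fan-in of the hidden neurons and prove a $2^{\Omega(d\log d)}$ bound for polynomially Lipschitz targets. To our knowledge, this gives the first exponential $L^2$ hierarchy between all adjacent depths, for networks of a given polynomial fan-in, in which the radius, the Lipschitz constant and the accuracy are all polynomial. It is not a hierarchy for unrestricted fan-in, where depth $3$ suffices for all our targets. However, we locate the fan-in at which the lower bound stops being true, up to a factor polynomial in $d$.

An \emph{$(\ell,k,r)$-network}, for integers $\ell\ge0$ and $k,r\ge1$, has $\ell+1$ hidden layers, and hence depth $\ell+2$. A neuron in layer $1$ applies its activation to an affine function of $(\x,\x')$. A neuron in layer $i\ge2$ applies its activation to an affine function of at most $k$ neurons of layer $i-1$; we call $k$ the \emph{fan-in}. Layers $1,\ldots,\ell$ may have any width, and they use the ReLU $[t]_+=\max(0,t)$. Layer $\ell+1$ has $r$ neurons. Each of these may have its own measurable activation, provided that the neuron is square integrable. The output is any affine function of these $r$ neurons. No weight or bias is bounded. Thus $\ell=0$ gives all depth-$2$ networks of width $r$. For $\ell\ge1$ the model contains the fully connected networks whose first $\ell$ layers have width $k$, and all linear combinations of such networks.

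We use the notation of \cite{Dan}. Let $\mu_d$ be the law of one coordinate of a uniform point of $\sphere^{d-1}$, and put
\[
N_{d,n}=\frac{2n+d-2}{n+d-2}\binom{n+d-2}{d-2},\qquad
A_{n,d}(f)=\min_{\deg p<n}\|f-p\|_{L^2(\mu_d)} .
\]
Given $f\in L^2(\mu_d)$ we write $F(\x,\x')=f(\inner{\x,\x'})$. Errors are measured in $L^2(\sphere^{d-1}\times\sphere^{d-1})$. When $A_{n,d}(f)$ is a constant, Theorem 1 of \cite{Dan} requires a depth-$2$ network to have width of order $\sqrt{N_{d,n}}$ divided by a bound on the magnitude of a weighted neuron.

\begin{theorem}[main]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $d\ge4$, $n\ge1$, $f\in L^2(\mu_d)$, and let $\cn$ be an $(\ell,k,r)$-network.
\begin{enumerate}
\item If $\ell=0$, then
\[
\|\cn-F\|^2\ge A_{n,d}(f)^2\Big(1-\frac{r}{N_{d,n}}\Big).
\]
\item Let $\ell\ge1$, $d\ge C$, $|f|\le1$ and $\epsilon\ge e^{-d/10}$. If $\|\cn-F\|\le A_{n,d}(f)-\epsilon$, then
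\[
r\ge\frac1n\left(\frac{\epsilon^4\,n}{d^6\,(Ck)^{2\ell}}\right)^{(d-4)/3}.
\]
\end{enumerate}
\end{theorem}

Both parts have counterparts from above that use only ReLU neurons.

\begin{theorem}\label{thm:upper}
Let $d\ge4$.
\begin{enumerate}
\item For all $f\in L^2(\mu_d)$ and $n,r\ge1$, some depth-$2$ ReLU network $\cn$ of width $r$ satisfies
\[
\|\cn-F\|\le A_{n,d}(f)+8\|f\|\sqrt{(n+d)^5N_{d,n}/r}.
\]
\item Let $f:[-1,1]\to[-1,1]$ be $L$-Lipschitz with $L\ge1$. Let $0<\epsilon\le1$, $\ell\ge1$, $k\ge6d$, and
\[
J=\left\lceil\Big(\frac{6d^3L}{\epsilon\,(k/2)^{2\ell}}\Big)^{1/2}\right\rceil .
\]
Some ReLU network $\cn$ of depth $\ell+2$ and fan-in $k$, with $O(J^d(\ell dk+L/\epsilon))$ neurons in total, satisfies $\|\cn-F\|\le\epsilon$. If $J=1$, the approximation is uniform and the weights are $O(k+L)$.
\end{enumerate}
\end{theorem}

\begin{example}[a hierarchy]
Fix $\ell\ge1$, let $d$ be large, and take $k=d^7$ and $f(t)=\sin(\lambda t)$ with $\lambda=k^{2\ell+1}$. By Theorem \ref{thm:upper}, a ReLU network of depth $\ell+3$ and fan-in $k$, with polynomial size and weights, approximates $F$ uniformly within $1/d$. For $n=\lceil\lambda/2\rceil$, Lemma \ref{lem:sine} shows that $A_{n,d}(f)$ and $\|F\|$ both tend to $1/\sqrt2>0.707$. So at depth $\ell+2$ and the same fan-in, even error $0.7$ takes $d^{(1/3-o(1))d}$ neurons.

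More generally, let $\lambda$ be polynomial in $d$, $k\ge6d$, and fix an error in $(0,1/\sqrt2)$. The least size at depth $\ell+2$ is polynomial if $\lambda/k^{2\ell}\le d^{-4}$, and it is $(\lambda/k^{2\ell})^{\Theta(d)}$ if $\lambda/k^{2\ell}\ge d^7$. We do not close the gap between the exponents $d/3$ and $d/2$ of the two theorems.
\end{example}

\begin{example}[depth two]
For $f(t)=\sin(\pi d^3t)$, the bound obtained in \cite{Dan} is $d^{(1/2+o(1))d}$, for a small constant error and weights at most $2^d$. Fix any error in $(0,1/\sqrt2)$. By Lemma \ref{lem:sine}, the first parts of both theorems apply with $n=(1\pm O(1/d))\pi d^3$, and for such $n$ we have $N_{d,n}=\Theta((\pi d^3)^{d-2}/(d-2)!)$. Hence the least width is
\[
(e\pi d^2)^d\cdot d^{\pm O(1)},
\]
both for the ReLU and for arbitrary activations.
\end{example}

The lower bound has three steps. First, a function of few linear forms has low rank on each space of spherical harmonics, whereas $F$ acts there as a multiple of the identity. Second, $F$ remains a hard inner product function on a random pair of small subspheres. Third, on such a pair a deep neuron is \emph{exactly} a sum of functions that, on average, depend on few linear forms. Because this identity is exact, the weights play no role.

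The first step is close to the dimension count that Amsel, Yehudai and Bruna~\cite{AYB} use for attention heads, and Zhu and Ren~\cite{ZR} use a different rank test for ridge functions. The other two steps follow the pattern of random restrictions in circuit complexity~\cite{Has}. Safran~\cite{Saf} also passes to small regions, which he chooses so that no first layer neuron switches in them. Our regions have inverse polynomial size, so exponentially many neurons may switch, and we control instead how their switching surfaces intersect. The scale $k^{2\ell}$ is familiar from the approximation of $t^2$~\cite{Yar,SS}. The upper bounds rely on Maurey's sampling argument (see \cite{Bar}) and on the sawtooth constructions of Telgarsky~\cite{Tel} and Yarotsky~\cite{Yar}.

\section{Proofs}
We write $w_d(t)\propto(1-t^2)^{(d-3)/2}$ for the density of $\mu_d$, and we use the standard estimates
\[
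\int t^2\,d\mu_d=\frac1d,\qquad \int t^4\,d\mu_d\le\frac3{d^2},\qquad w_d(0)\le\sqrt d,\qquad \mu_d\{t^2>1/2\}\le2e^{-d/4}.
\]
The orthogonal projection that removes the polynomials of degree below $n$ is denoted $\cp_n$; the dimension will be clear from the context. Thus $A_{n,d}(f)=\|\cp_nf\|$. We always absorb the output weights and the output bias into the activations of the last hidden layer.

\subsection{Some Facts on Spherical Harmonics}
Let $Y_i$ be the space of homogeneous harmonic polynomials of degree $i$, restricted to $\sphere^{d-1}$, and let $\Pi_i$ be the orthogonal projection onto it. Let $P_i$ be the Legendre polynomial of degree $i$ in dimension $d$, normalized by $P_i(1)=1$, and put $\hat P_i=\sqrt{N_{d,i}}P_i$.

\begin{proposition}[see \cite{AH}, chapter 2, and \cite{Sze}, section 4.7]\label{prop:harm}
Let $d\ge3$.
\begin{enumerate}
\item $L^2(\sphere^{d-1})$ is the orthogonal sum of the spaces $Y_i$, and $\dim Y_i=N_{d,i}$. The kernel of $\Pi_i$ is $N_{d,i}P_i(\inner{\x,\x'})$.
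\item The polynomials $\hat P_i$ form an orthonormal basis of $L^2(\mu_d)$.
\item The operator $\cl p=-(1-t^2)p''+(d-1)tp'$ satisfies $\cl P_i=i(i+d-2)P_i$. For smooth $p,q$ we have $\inner{\cl p,q}=\int(1-t^2)p'q'\,d\mu_d$.
\item For $i\ge1$, $\ (2i+d-2)P_i=\frac{i+d-2}{i+1}P_{i+1}'-\frac{i}{i+d-3}P_{i-1}'$.
\end{enumerate}
\end{proposition}

By item 3, every polynomial $p$ of degree at most $m$ satisfies
\begin{equation}\label{eq:bern}
\int(1-t^2)p'(t)^2\,d\mu_d\le m(m+d-2)\int p^2\,d\mu_d .
\end{equation}

\subsection{Main Result: Depth Two}
We say that a function of $(\x,\x')$ has \emph{order $s$} if it can be written as a function of $s+1$ affine forms in $(\x,\x')$. A neuron in the first layer has order $0$, so the next lemma contains the first part of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:rank}
Let $d\ge3$ and $m\ge1$, and let $g_1,\ldots,g_R$ be square integrable functions of orders $s_1,\ldots,s_R$. Then
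\[
\Big\|F-\sum_jg_j\Big\|^2\ge A_{m,d}(f)^2\Big(1-\frac{\sum_j(m+1)^{s_j}}{N_{d,m}}\Big).
\]
\end{lemma}
\begin{proof}
We view a function of $(\x,\x')$ as the kernel of an operator on $L^2(\sphere^{d-1})$, so that its norm is the Hilbert--Schmidt norm. We claim that if $g$ has order $s$ and $i\ge m$, then
\begin{equation}\label{eq:rank}
\frac{\operatorname{rank}(\Pi_ig\Pi_i)}{N_{d,i}}\le\frac{(m+1)^s}{N_{d,m}} .
\end{equation}
For $s\ge d-1$ this holds because $N_{d,m}\le\binom{m+d-1}{d-1}\le(m+1)^s$. Let $s\le d-2$. Then $g$ depends on $\x$ only through its projection $\x_U$ on a subspace $U$ of dimension $s+1<d$. Since $\Pi_i$ commutes with orthogonal maps, every harmonic $h$ in the range of $\Pi_ig$ is invariant under the orthogonal group of $U^\perp$. So $h=\sum_jp_j(\x_U)\|\x_{U^\perp}\|^{2j}$, with $p_j$ homogeneous of degree $i-2j$. The equation $\Delta h=0$ reads
\[
\Delta p_j+(2j+2)(2j+\dim U^\perp)\,p_{j+1}=0 .
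\]
Hence $p_0$ determines $h$, and the rank is at most $\binom{i+s}{s}$. The ratio
\[
N_{d,i}\Big/\binom{i+s}{s}=\frac{2i+d-2}{i+d-2}\prod_{j=s+1}^{d-2}\frac{i+j}{j}
\]
is nondecreasing in $i$, and $\binom{m+s}{s}\le(m+1)^s$. This proves \eqref{eq:rank}.

Write $f=\sum_i\alpha_i\hat P_i$ and $\theta=\sum_j(m+1)^{s_j}/N_{d,m}$. On $Y_i$, the operator $F$ is multiplication by $\alpha_i/\sqrt{N_{d,i}}$. By \eqref{eq:rank}, for $i\ge m$ the operator $\Pi_i(\sum_jg_j)\Pi_i$ vanishes on a subspace of $Y_i$ of dimension at least $(1-\theta)N_{d,i}$. Therefore
\[
\Big\|F-\sum_jg_j\Big\|^2\ge\sum_{i\ge m}\Big\|\Pi_i\Big(F-\sum_jg_j\Big)\Pi_i\Big\|^2\ge(1-\theta)\sum_{i\ge m}\alpha_i^2 .\qedhere
\]
\end{proof}

\subsection{Restricting to Small Spheres}
Let $d\ge5$ and $0<\delta\le1/\sqrt d$. Draw $\ba,\ba'$ independently and uniformly from $\sphere^{d-1}$. Then draw $\y,\y'$ independently and uniformly from the unit sphere of $\{\ba,\ba'\}^\perp$, a space that almost surely has dimension $d-2$. Define the unit vectors
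\begin{equation}\label{eq:zoom}
\x=\sqrt{1-\delta^2}\,\ba+\delta\y,\qquad \x'=\sqrt{1-\delta^2}\,\ba'+\delta\y' .
\end{equation}
The variables $\tau=\inner{\ba,\ba'}\sim\mu_d$ and $t=\inner{\y,\y'}\sim\mu_{d-2}$ are independent, and
\[
T:=\inner{\x,\x'}=(1-\delta^2)\tau+\delta^2t .
\]
So for fixed $\ba,\ba'$ we have $F(\x,\x')=f_\tau(\inner{\y,\y'})$, where $f_\tau(t)=f((1-\delta^2)\tau+\delta^2t)$. The next lemma shows that $f_\tau$ inherits the hardness of $f$, at a degree of order $\delta^2n$.

\begin{lemma}\label{lem:zoom}
The pair \eqref{eq:zoom} has density at most $\gamma=1+d\delta^2$ with respect to the uniform measure on $\sphere^{d-1}\times\sphere^{d-1}$. Moreover, if $|f|\le1$ and $m,n\ge d$, then
\[
\sqrt{\E_\tau A_{m,d-2}(f_\tau)^2}\ \ge\ A_{n,d}(f)-2\delta\sqrt d-2e^{-d/8}-\frac{10m}{\delta^2n}.
\]
\end{lemma}
\begin{proof}
By concavity, $1-T^2\ge(1-\delta^2)(1-\tau^2)$. Given $t$, the density of $T$ is therefore
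\[
\frac{w_d(\tau)}{1-\delta^2}\le(1-\delta^2)^{-(d-1)/2}w_d(T)\le\frac{w_d(T)}{1-d\delta^2/2}\le\gamma\,w_d(T).
\]
So $T$ has a density $\rho\le\gamma$ with respect to $\mu_d$. The law of $(\x,\x')$ is invariant under applying one orthogonal map to both vectors. It is thus determined by the law of $T$, and its density is $\rho(\inner{\x,\x'})$. This proves the first claim.

Let $\psi=\cp_nf=\sum_{i\ge n}\alpha_i\hat P_i$ and $A=\|\psi\|\le1$. We may assume that $A>0$. Since $\int(\rho-1)^2d\mu_d=\int\rho^2d\mu_d-1\le d\delta^2$,
\begin{equation}\label{eq:corr}
A^2=\int f\psi\,d\mu_d\le\E[f(T)\psi(T)]+A\delta\sqrt d .
\end{equation}
By item 4 of Proposition \ref{prop:harm}, $\psi$ is the termwise derivative of
\[
\Psi=\sum_{i\ge n}\alpha_i\frac{b_i\hat P_{i+1}-c_i\hat P_{i-1}}{2i+d-2},\qquad
b_i=\frac{i+d-2}{i+1}\sqrt{\frac{N_{d,i}}{N_{d,i+1}}},\quad
c_i=\frac{i}{i+d-3}\sqrt{\frac{N_{d,i}}{N_{d,i-1}}} .
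\]
For $i\ge d$ we have $b_i,c_i\le2$, so $\|\Psi\|\le2A/n$.

Let $p_\tau=f_\tau-\cp_mf_\tau$, with the projection taken in $L^2(\mu_{d-2})$. This is a polynomial of degree below $m$ and norm at most $1$. With the cutoff $\chi(t)=\min\{1,2(1-t^2)\}$, write
\[
f(T)=(1-\chi(t))f(T)+\chi(t)\,\cp_mf_\tau(t)+\chi(t)\,p_\tau(t).
\]
The first term has $L^2$ norm at most $\Pr(t^2>1/2)^{1/2}\le2e^{-d/8}$. The second has $L^2$ norm at most $a:=(\E_\tau A_{m,d-2}(f_\tau)^2)^{1/2}$. For the third, put $w=w_{d-2}$ and integrate by parts in $t$:
\[
\E[\chi(t)p_\tau(t)\psi(T)]=-\frac1{\delta^2}\,\E\Big[\Psi(T)\,\frac{(\chi p_\tau w)'(t)}{w(t)}\Big].
\]
There are no boundary terms, as $\chi(\pm1)=0$. (The identity holds for the partial sums of $\psi$ and $\Psi$, and passes to the limit since $\rho\le\gamma$.) We have $\chi\le2\sqrt{1-t^2}$, $|\chi'|\le4$ and $|\chi w'/w|\le2(d-5)$. Together with \eqref{eq:bern}, these give
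\[
\big\|(\chi p_\tau w)'/w\big\|_{L^2(\mu_{d-2})}\le2\sqrt{m(m+d-4)}+4+2(d-5)\le5m .
\]
Now $\E\psi(T)^2\le\gamma A^2$ and $\E\Psi(T)^2\le\gamma(2A/n)^2$, so by Cauchy--Schwarz
\[
\E[f(T)\psi(T)]\le\sqrt\gamma\,A\Big(2e^{-d/8}+a+\frac{10m}{\delta^2n}\Big).
\]
Substitute this in \eqref{eq:corr}, divide by $\sqrt\gamma A$, and use $(A-\delta\sqrt d)/\sqrt\gamma\ge A-2\delta\sqrt d$.
\end{proof}

\subsection{The Local Structure of a Deep Neuron}\label{sec:local}
Let $\ell,m\ge1$ and put
\[
D=2d,\qquad\kappa=8k,\qquad M=m\kappa^\ell,\qquad B=[-2,2]^D .
\]
Fix a neuron $\sigma(g(\z))$ of layer $\ell+1$, where $\z=(\x,\x')$ now ranges over $\reals^D$. One neuron is \emph{below} another if a path of edges leads from the first to the second. In this subsection, ``neuron'' means a neuron below the fixed one. There are at most $k^{\ell+1-i}$ of these in layer $i$.

A \emph{test} is either a neuron or one of the at most $5DM$ \emph{grid functions} $z_i-j/M$, where $j$ is an integer with $|j|\le2M$. The value $u(\z)$ of a neuron $u$ is its input to the ReLU. The \emph{level} of a neuron is its layer, and grid functions have level $1$.

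A \emph{pattern} $\pi$ declares each neuron active or inactive. If we replace the ReLU by the identity at active neurons and by zero at inactive ones, then every test $u$ becomes an affine function $u^\pi$, and $g$ becomes an affine function $g^\pi$. The \emph{sign condition} of a neuron $u$ is $u^\pi\ge0$ if $u$ is active, and $u^\pi\le0$ otherwise. By induction on the layers, $u(\z)=u^\pi(\z)$ whenever $\z$ satisfies the sign conditions of all neurons below $u$, and the same holds for $g$. Also, $\z$ satisfies all sign conditions of \emph{its own pattern}, in which $u$ is active exactly when $u(\z)>0$.

Call the biases \emph{generic} if, for every $\pi$, any tests whose functions $u^\pi$ have a common zero have linearly independent gradients $\nabla u^\pi$. In this case at most $D$ tests vanish at any point, as we see by using the point's own pattern.

Almost all biases are generic. To see this, fix $\pi$ and a set of tests with a nontrivial relation $\sum c_u\nabla u^\pi=0$; the gradients do not depend on the biases. A common zero forces $\sum c_uu^\pi(0)=0$. The constant terms $u^\pi(0)$ of the neurons are obtained from the biases by a triangular linear map with unit diagonal. So if the relation involves a neuron, a common zero exists only for a null set of biases. Otherwise the set contains two distinct parallel grid functions, and there is no common zero.

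For a set $S$ of $D$ tests, let $Z(S)$ be the number of points of $B$ at which all of them vanish. Give a test $u$ of level $i$ the weight $\omega(u)=\kappa^{i-1}$. The following bound resembles B\'ezout's theorem, with $\omega$ in the role of the degree.

\begin{lemma}\label{lem:bezout}
If the biases are generic and all tests in $S$ have level at most $i$, then
\[
Z(S)\le e^{D(i-1)}\prod_{u\in S}\omega(u).
\]
\end{lemma}
\begin{proof}
We use induction on $i$. Tests of level $1$ are affine, so genericity gives $Z(S)\le1$ when $i=1$. Let $i\ge2$. Suppose that $S$ has $j\ge1$ tests of level $i$, and let $S'$ consist of the others. Let $W$ be the set of neurons below some member of $S$, and let $H$ be the set of the $2D$ grid functions that define the facets of $B$. All tests in $S'\cup W\cup H$ have level below $i$.

Let $\bp$ be a point counted by $Z(S)$, and let $\pi$ be its own pattern. The restriction of $\pi$ to $W$ determines the functions $u^\pi$ for $u\in S$. It therefore determines $\bp$, which is their only common zero. Consider the polytope of points of $B$ that satisfy $u^\pi=0$ for all $u\in S'$, as well as the sign conditions of $W$. It contains $\bp$, and on it $u=u^\pi$ for all $u\in S'\cup W$. It lies in the $j$-dimensional flat defined by $S'$, where it is cut out by the tests in $(W\cup H)\setminus S'$. Choose a vertex $\bq$ of this polytope. Some set $S''\subseteq(W\cup H)\setminus S'$ of $j$ tests vanishes at $\bq$, so $\bq$ is counted by $Z(S'\cup S'')$.

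Each pair $(S'',\bq)$ arises from at most $2^j$ points $\bp$. Indeed, the neurons of $W\cap S'$ are inactive in $\pi$. The neurons of $W\setminus(S'\cup S'')$ do not vanish at $\bq$, because $D$ other tests do, so their signs at $\bq$ reveal their states in $\pi$. Only the states in $W\cap S''$ remain to be specified. By the induction hypothesis,
\[
Z(S)\le2^j\sum_{S''}Z(S'\cup S'')\le e^{D(i-2)}\prod_{u\in S'}\omega(u)\cdot\frac1{j!}\Big(2\sum_{v\in W\cup H}\omega(v)\Big)^j .
\]
The set $W$ has at most $Dk^{i-l}$ neurons of level $l<i$. Hence
\[
\sum_{v\in W\cup H}\omega(v)\le D\sum_{l<i}k^{i-l}\kappa^{l-1}+2D\le\Big(\frac17+\frac14\Big)D\kappa^{i-1}\le\frac{D\kappa^{i-1}}2 .
\]
Since $D^j/j!\le e^D$, the claim follows.
\end{proof}

By a \emph{cube} we mean a set $Q=\prod_{i=1}^D[\frac{j_i-1}M,\frac{j_i+2}M]\subseteq B$, with integers $-M\le j_i<M$. Its \emph{core} is $\prod_i[\frac{j_i}M,\frac{j_i+1}M)$. The cores partition $[-1,1)^D$.

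\begin{lemma}\label{lem:local}
Assume that $\sigma$ is bounded and the biases are generic. On each cube $Q$, outside finitely many hyperplanes, $\sigma\circ g$ equals a finite sum of bounded functions whose orders $s_1,s_2,\ldots$ have the following property. With $\cost(Q)=\sum_j(m+1)^{s_j}$,
\[
\sum_Q\cost(Q)\le(96e^\ell M)^D .
\]
\end{lemma}
\begin{proof}
Let $R_{Q,\pi}$ be the set of points of $Q$ that satisfy all sign conditions of $\pi$. By genericity, no $u^\pi$ vanishes identically. So on $Q$, outside finitely many hyperplanes,
\[
\sigma\circ g=\sum_\pi(\sigma\circ g^\pi)\,1_{R_{Q,\pi}} .
\]
Genericity also shows that each nonempty $R=R_{Q,\pi}$ is a simple $D$-dimensional polytope. The Brianchon--Gram identity (see \cite{BR}) states that
\[
1_R=\sum_E(-1)^{\dim E}\,1_{K_E}.
\]
Here $E$ runs over the nonempty faces of $R$, including $R$, and $K_E$ is the set defined by those inequalities of $R$ that are tight on all of $E$. Let $s(E)$ be the number of sign conditions among these inequalities. The others are sides of $Q$, and they hold throughout $Q$. Thus $(\sigma\circ g^\pi)1_{K_E}$ agrees on $Q$ with a bounded function of order $s(E)$. These functions, with their signs, form our decomposition.

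We charge each face $E$ to one of its vertices. That vertex is counted by $Z(S)$ for some set $S$ of $D$ tests, and $s(E)\le\nu(S)$, where $\nu(S)$ is the number of neurons in $S$. A point lies in at most $4^D$ cubes and in at most $2^D$ polytopes of each cube. A vertex of a simple polytope lies in $2^D$ faces. By Lemma \ref{lem:bezout},
\[
\sum_Q\cost(Q)\le16^D\sum_SZ(S)(m+1)^{\nu(S)}
\le\frac{16^De^{D(\ell-1)}}{D!}\Big(5DM+(m+1)\sum_{\text{neurons }u}\omega(u)\Big)^D .
\]
The last sum is at most $\sum_{i\le\ell}k^{\ell+1-i}\kappa^{i-1}\le\kappa^\ell/7$, so the bracket is at most $6DM$. It remains to use $D^D/D!\le e^D$.
\end{proof}

\subsection{Main Result: Larger Depths}
We now prove the second part of Theorem \ref{thm:main}. Let $m\ge d$ be an integer to be chosen later. Take $M=m\kappa^\ell$ as above, and use the restriction \eqref{eq:zoom} with $\delta=1/M$. We first show that
\begin{equation}\label{eq:key}
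\E_\tau A_{m,d-2}(f_\tau)^2\le(1+d\delta^2)\|\cn-F\|^2+\eta,\qquad
\eta:=\frac{rM^2(96^2e^{2\ell}d)^d}{N_{d-2,m}} .
\end{equation}
This inequality is preserved under $L^2$ limits of $(\ell,k,r)$-networks. Bounded continuous functions are dense in $L^2$ of the law of each neuron's input, so we may assume that the activations of the last hidden layer are bounded and continuous. After a small perturbation, we may also assume that the biases are generic for all $r$ neurons of that layer. Let $\cost(Q)$ now denote the sum of their $r$ costs from Lemma \ref{lem:local}.

Let $Q$ be the cube whose core contains $\sqrt{1-\delta^2}(\ba,\ba')$. Then $(\x,\x')\in Q$ for all $\y,\y'$. The exceptional hyperplanes are null sets in $\sphere^{d-1}\times\sphere^{d-1}$. By the density bound of Lemma \ref{lem:zoom}, they also have conditional probability zero for almost all $(\ba,\ba')$. Since $(\x,\x')$ is affine in $(\y,\y')$, a function of order $s$ restricts to a function of order $s$. We apply Lemma \ref{lem:rank} in dimension $d-2$ and use $A_{m,d-2}(f_\tau)\le1$ to get
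\begin{equation}\label{eq:cond}
\E_{\y,\y'}\big(\cn(\x,\x')-F(\x,\x')\big)^2\ge A_{m,d-2}(f_\tau)^2-\frac{\cost(Q)}{N_{d-2,m}} .
\end{equation}

A given $Q$ is selected only if each of $\ba,\ba'$ falls in a given box of side $2\delta$ in $\reals^d$. The part of the sphere in such a box lies on the boundary of a convex subset of the box, so its area is at most $2d(2\delta)^{d-1}$. The whole sphere has area at least $d(2/\sqrt d)^d$, because the unit ball contains a box of side $2/\sqrt d$. Hence $Q$ is selected with probability at most $(d^{d/2}\delta^{d-1})^2$, and by Lemma \ref{lem:local},
\[
\E\cost(Q)\le d^dM^{2-2d}\cdot r(96e^\ell M)^{2d}=\eta\,N_{d-2,m}.
\]
Averaging \eqref{eq:cond} and using the density bound once more proves \eqref{eq:key}.

We now choose $m$. Note that $\epsilon\le1$ and $\|\cn-F\|\le1$, since $A_{n,d}(f)\le1$. Put
\[
\beta=\Big(\frac{\epsilon^4n}{d^6(Ck)^{2\ell}}\Big)^{1/3},\qquad
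m=\Big\lfloor\Big(\frac{\epsilon n}{40\kappa^{2\ell}}\Big)^{1/3}\Big\rfloor .
\]
We must show that $r\ge\beta^{d-4}/n$, so we may assume that $\beta\ge1$. For any prescribed constant $C_1\ge24$, a large enough $C$ gives
\[
m\ge C_1^\ell\beta d^2/\epsilon .
\]
In particular $n\ge m\ge d$. Take square roots in \eqref{eq:key} and apply Lemma \ref{lem:zoom} to obtain
\[
\epsilon\le A_{n,d}(f)-\|\cn-F\|\le\frac{3\sqrt d}M+2e^{-d/8}+\frac{10m^3\kappa^{2\ell}}n+\sqrt\eta .
\]
For $d\ge C$ the first two terms on the right are at most $\epsilon/8$ each, and the third is at most $\epsilon/4$. So $\eta\ge\epsilon^2/4$. Since $M^2\le n$ and $N_{d-2,m}\ge\binom{m+d-4}{d-4}\ge(m/d)^{d-4}$,
\[
r\ge\frac{\epsilon^2}{4n}\cdot\frac{(C_1^\ell\beta d/\epsilon)^{d-4}}{(96^2e^{2\ell}d)^d}
\ge\frac{\beta^{d-4}}n\cdot\frac{C_1^{\ell(d-4)}}{4d^4(96e)^{2\ell d}} .
\]
The last fraction is at least $1$ for all $\ell\ge1$ and $d\ge8$, if $C_1$ is a large enough universal constant. \qed

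\subsection{Approximating the sine function}
\begin{lemma}\label{lem:sine}
Let $d\ge4$, $\lambda\ge d^2$, $1\le b<d$ and $f(t)=\sin(\lambda t)$. Then $\big|\|f\|^2-\frac12\big|\le\frac1d$, and
\[
A_{n,d}(f)^2\ge\|f\|^2-\frac9{b^2}\ \text{ if }n\le\Big\lceil\Big(1-\frac bd\Big)\lambda\Big\rceil,\qquad
A_{n,d}(f)^2\le\frac9{b^2}\ \text{ if }n\ge\Big(1+\frac bd\Big)\lambda .
\]
\end{lemma}
\begin{proof}
Integration by parts gives $|\int\cos(2\lambda t)\,d\mu_d|\le w_d(0)/\lambda\le1/d$, which implies the first claim. Next,
\[
\|\cl f-\lambda^2f\|=\big\|-\lambda^2t^2\sin(\lambda t)+(d-1)\lambda t\cos(\lambda t)\big\|\le\frac{\sqrt3\lambda^2}d+\lambda\sqrt d\le\frac{3\lambda^2}d .
\]
Writing $f=\sum_i\alpha_i\hat P_i$, we deduce from Proposition \ref{prop:harm} that
\[
\sum_i\alpha_i^2\Big(\frac{i(i+d-2)}{\lambda^2}-1\Big)^2\le\frac9{d^2}.
\]
If $|i-\lambda|\ge b\lambda/d$, the bracket has absolute value at least $b/d$. (For $i<\lambda$, use $i+d\le\lambda$.) So these indices carry a total mass of at most $9/b^2$, and both bounds follow.
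\end{proof}

\subsection{Upper bounds}
In both constructions we put $\bu=(\x+\x')/2$, so that $\inner{\x,\x'}=2\|\bu\|^2-1$.

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 1]
Let $p=f-\cp_nf$. We will write $p(\inner{\x,\x'})$ as an average of neurons and then sample. Put $b=(d-1)/2$. Then $R=\|\bu\|^2\sim\Be(b,b)$. For a unit vector $\bv$ we have $\inner{\bv,\bu}^2=RY$, where $Y\sim\Be(\frac12,b)$ is independent of $R$. Let $R'\sim\Be(b+\frac12,b)$ be independent of $Y$. Its density with respect to the law of $R$ is $\sqrt y/\E\sqrt R\le2$.

We first show that the law of $\inner{\bv,\bu}$ is at most $\sqrt2\,\mu_{2d-1}$. Realize $R'=W_1+W_2$ and $Y=W_1/R'$, where $(W_1,W_2,W_3)$ is Dirichlet with parameters $(\frac12,b,b)$. Then $R'\ge W_2/(W_2+W_3)$, and this ratio is independent of $W_1$ and distributed as $R$. So for $\psi\ge0$,
\[
\E\psi(RY)=\E\sqrt R\cdot\E\frac{\psi(W_1)}{\sqrt{R'}}\le\sqrt{\E R\cdot\E R^{-1}}\ \E\psi(W_1)\le\sqrt2\,\E\psi(W_1),
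\]
as $\E R^{-1}=\frac{2b-1}{b-1}\le4$. Finally, $W_1\sim\Be(\frac12,2b)$ is distributed as the square of a sample of $\mu_{2d-1}$, and both $\mu_{2d-1}$ and the law of $\inner{\bv,\bu}$ are symmetric.

Write $(a)_i=a(a+1)\cdots(a+i-1)$. The Jacobi polynomials
\[
H_i^{\alpha,\beta}(y)=\sum_{j=0}^i\frac{(-i)_j(i+\alpha+\beta-1)_j}{(\alpha)_j\,j!}\,y^j
\]
are orthogonal for $\Be(\alpha,\beta)$. Their squared norms are $(\beta)_i/(\alpha)_i$ times a factor that depends only on $i$ and $\alpha+\beta$ (\cite{Sze}, sections 4.21 and 4.3). Since $\E Y^j=(\frac12)_j/(b+\frac12)_j$, we have $\E H_i^{1/2,2b}(yY)=H_i^{b+1/2,b}(y)$. For $i<n$, the ratio between the squared norms of $H_i^{1/2,2b}$ and $H_i^{b+1/2,b}$ is
\[
\frac{(2b)_i}{(\frac12)_i}\cdot\frac{(b+\frac12)_i}{(b)_i}\le\frac{(2b)_i}{(\frac12)_i}\cdot\frac{(\frac32)_i}{i!}=(2i+1)\binom{i+d-2}{d-2}\le2nN_{d,n}.
\]
Expand $p(2y-1)=\sum_{i<n}c_iH_i^{b+1/2,b}(y)$ and let $\phi(z)=\sum_{i<n}c_iH_i^{1/2,2b}(z^2)$. For $\bv$ uniform on $\sphere^{d-1}$ we obtain
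\[
p(\inner{\x,\x'})=\E_\bv\phi(\inner{\bv,\bu}),\qquad\|\phi\|^2_{L^2(\mu_{2d-1})}\le4nN_{d,n}\|f\|^2 .
\]

As $\phi$ is even, Taylor's formula and the symmetry $\bv\mapsto-\bv$ give
\[
p(\inner{\x,\x'})=\phi(0)+2\int_0^1\phi''(s)\,\E_\bv[\inner{\bv,\bu}-s]_+\,ds .
\]
The norm $\rho(s)$ of the neuron $[\inner{\bv,\bu}-s]_+$ does not depend on $\bv$. Since $w_{2d-1}$ decreases on $[0,1]$,
\[
\rho(s)^2\le\tfrac{\sqrt2}3(1-s)^3w_{2d-1}(s)\le\tfrac12(1-s^2)^2w_{2d-1}(s).
\]
Let $V=2\int_0^1|\phi''|\rho\,ds$. By Cauchy--Schwarz, and by \eqref{eq:bern} in dimensions $2d+1$ and $2d-1$,
\[
V^2\le\int(1-s^2)^2\phi''(s)^2\,d\mu_{2d-1}\le\big(4n(n+d)\big)^2\|\phi\|^2\le64(n+d)^5N_{d,n}\|f\|^2 .
\]
If $V=0$ then $p$ is constant and we are done. Otherwise, draw $\bv$ uniformly and $s$ with density $2|\phi''|\rho/V$, and multiply the neuron by $V\operatorname{sign}(\phi''(s))/\rho(s)$. The result has norm $V$ and mean $p(\inner{\x,\x'})-\phi(0)$. The average of $r$ independent copies has expected squared distance at most $V^2/r$ from this mean, so some realization gives the required network.
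\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 2]
Let $G(t)=t(1-t)$. For an integer $q\ge1$, let $\Lambda_q(t)=\operatorname{dist}(qt,2\mathbb Z)$, and let $I_q$ interpolate $G$ linearly between the multiples of $1/q$. On $[0,1]$, both are linear combinations of the $q$ functions $[t-j/q]_+$ with $0\le j<q$, and
\[
G=I_q+q^{-2}\,G\circ\Lambda_q .
\]
Take $q_i=k-2$ for $i<\ell$ and $q_\ell=\lfloor k/d\rfloor-2$, so that $q_1\cdots q_\ell\ge(k/2)^\ell/d$.

Cut $[-1,1]^d$ into $J^d$ boxes of side $h=2/J$, and fix one of them. Consider a coordinate $u$ of $\bu$, whose range in this box is $[c,c+h]$. Define
\begin{gather*}
t_0=(u-c)/h,\qquad S_0=c^2+(2ch+h^2)t_0,\\
t_i=\Lambda_{q_i}(t_{i-1}),\qquad S_i=S_{i-1}-h^2(q_1\cdots q_{i-1})^{-2}I_{q_i}(t_{i-1}).
\end{gather*}
By induction, $S_i=u^2+h^2(q_1\cdots q_i)^{-2}G(t_i)\ge0$ in the box.

We give this coordinate $q_i+2$ neurons in layer $i$. Of these, $q_i$ are the neurons $[t_{i-1}-j/q_i]_+$. In layer $1$ the other two are $[-t_0]_+$ and $[t_0-1]_+$, whose sum we call the penalty; note that in the box $S_0$ is an affine function of $[t_0]_+$. In later layers the other two carry $S_{i-1}$ and the penalty. Each neuron reads only neurons of its own coordinate, so the fan-in is at most $k$.

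For a large number $\Gamma$, let $g$ be $-1$ plus the sum, over the $d$ coordinates, of $2S_\ell-\Gamma\cdot\text{penalty}$. It is an affine function of $d(q_\ell+2)\le k$ neurons of layer $\ell$. In the box,
\[
|g-\inner{\x,\x'}|\le\frac{2d}{(Jq_1\cdots q_\ell)^2}\le\frac\epsilon{3L},
\]
while at every point outside the box $g\to-\infty$ as $\Gamma\to\infty$.

Let $\tilde f$ be an $L$-Lipschitz piecewise linear function, supported in $[-2,2]$ and with $O(L/\epsilon)$ breakpoints, that is within $\epsilon/3$ of $f$ on $[-1,1]$. Then $\tilde f\circ g$ is a linear combination of $O(L/\epsilon)$ ReLU neurons of layer $\ell+1$. Let $\cn$ be the sum of these functions over all boxes. As $\Gamma\to\infty$, it converges boundedly and almost everywhere to a function within $2\epsilon/3$ of $F$. So a large $\Gamma$ gives $\|\cn-F\|\le\epsilon$. If $J=1$ we may take $\Gamma=0$. The error bound then holds at every point, and all weights and biases are $O(k+L)$.
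\end{proof}

\begin{thebibliography}{99}
\bibitem{AYB} N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{Bar} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem{BR} M. Beck and S. Robins. \emph{Computing the Continuous Discretely}, second edition. Springer, 2015.
\bibitem{BGO} C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
\bibitem{Dan} A. Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.
\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
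\bibitem{Has} J. H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.
\bibitem{MCPZ} J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. In \emph{NIPS}, 2013.
\bibitem{Saf} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{SRV} I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. In \emph{COLT}, 2025.
\bibitem{SS} I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}, 2017.
\bibitem{Sze} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, fourth edition. American Mathematical Society, 1975.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem{VS} G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. In \emph{NeurIPS}, 2020.
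\bibitem{VJOB} L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem{ZR} Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
\end{thebibliography}

\end{document}
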